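# On the Communication Complexity of Harmonic Hessian Approximation: A cube-root law for distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many communication rounds $N$ agents need to minimize the average of $\mu$-strongly convex costs when the harmonic mean of their Hessians is within $\gamma$ of the arithmetic mean at every point. This approximation underlies GIANT and Network-GIANT, and for $\gamma<\mu$ it gives GIANT a local rate that depends neither on $N$ nor on the condition number. We show that the global complexity is
$$\tilde\Theta\Big(1+\sqrt{\gamma/\mu}+(N\gamma/\mu)^{1/3}\Big).$$
The upper bound is attained by an accelerated method that is damped by the cost of a randomly chosen agent. It is free of the condition number and needs no Lipschitz continuity of the Hessians. The lower bound holds for every randomized protocol with polynomial-length messages and unlimited local computation. Thus the threshold for global convergence in polylogarithmically many rounds is $\gamma\approx\mu/N$, while the local threshold is $\gamma\approx\mu$. When the two means agree within a factor $1+\rho\le2$, the complexity is $\tilde\Theta(1+N\rho)$.

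## I. Introduction

In distributed optimization, several agents minimize the average of their private costs by exchanging messages. Communication is usually much slower than local computation. In dimension $n$, an agent can afford to send a vector but not an $n\times n$ Hessian. For $L$-smooth, $\mu$-strongly convex costs, accelerated gradient descent [1] uses $O(\sqrt\kappa\log(1/\epsilon))$ exchanges of vectors, where $\kappa=L/\mu$. Distributed Newton-type methods try to remove the dependence on $\kappa$ by using the curvature that each agent knows locally.

This is possible only if the local costs are related. The most studied relation, which goes back to DANE [2], is that each local Hessian lies within $\delta$ of the global one. Then $\Omega(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds are necessary for algorithms that satisfy a span condition [3]. Matching methods were given in [4], [5]. The same rate holds, with no dependence on $N$, when $\delta$ is only a root-mean-square deviation [6]. Multiplicative comparisons with one local Hessian were studied in [7]. They lead to relatively smooth optimization [8], [9], where first-order methods cannot be accelerated in general [10], [11].

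A different relation underlies GIANT [12] and its fully distributed versions Network-GIANT [13] and HBNET-GIANT [14]. These methods average local Newton directions, and so replace the arithmetic mean of the local Hessians by their harmonic mean. Das, Schenato and Dey [15] took the distance $\gamma$ between the two means as the basic parameter of the analysis. This distance is of second order in the deviations of the Hessians and can be much smaller than $\delta$. For Network-GIANT with step size $\eta$ and $\gamma<\mu$, they give the asymptotic rate $1-\eta(1-\gamma/\mu)$. Their global result makes no use of $\gamma$ and requires $\eta=O(\kappa^{-3})$. The fast rates of GIANT for non-quadratic costs are also local [12], [16].

In this article, we ask what a small $\gamma$ is worth globally, for any algorithm. Quadratic costs, the local theory and the analogy with [6] all suggest that the answer depends on $\gamma/\mu$ alone. We prove that it also depends on the number of agents, and we find the exponent. To our knowledge, no earlier upper or lower bound for non-quadratic costs is expressed in terms of $N$ and $\gamma/\mu$ alone.

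### Contributions

- We give a method that converges from any initial point in $O\big((1+\sqrt{\gamma/\mu}+(N\gamma/\mu)^{1/3})\log(1/\epsilon)\big)$ rounds, for every $\gamma>0$ and every $\kappa$ (Theorem 1).
- We prove that this is optimal up to logarithmic factors, already at constant accuracy (Theorem 2). The lower bound is information-theoretic and assumes no span condition or oracle model.
- For a relative approximation error $\rho\le1$, we show that the complexity is $\tilde\Theta(1+N\rho)$ (Theorem 3).
- These results concern Hessians evaluated at a common point. If the approximation must also hold when the agents sit at unrelated points, as it is formulated in [15], we show that the global Hessian is nearly constant and the dependence on $N$ disappears (Theorem 4).

## II. Problem Formulation

We consider $N\ge2$ agents and the problem
$$f(x^\star)=\min_{x\in\mathbb R^n}\Big\{f(x)=\frac1N\sum_{i=1}^Nf_i(x)\Big\},\tag{1}$$
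where $f_i$ is known only to agent $i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\xi\|_P^2=\xi^TP\xi$. The Bregman divergence of a function $g$ is $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $H_i(x)=\nabla^2f_i(x)$ satisfies $\mu I\preceq H_i(x)\preceq LI$.

Following [15], define the true and the approximate Hessian by
$$H_{tr}(x)=\frac1N\sum_{i}H_i(x),\qquad H_{app}(x)=\Big(\frac1N\sum_{i}H_i(x)^{-1}\Big)^{-1}.$$
We always have $H_{app}\preceq H_{tr}=\nabla^2f$. We measure the difference in one of two ways.

**Assumption 2.** For some $\gamma>0$ and all $x\in\mathbb R^n$, $H_{tr}(x)-H_{app}(x)\preceq\gamma I$.

**Assumption 3.** For some $\rho\in(0,1]$ and all $x\in\mathbb R^n$, $H_{tr}(x)\preceq(1+\rho)H_{app}(x)$.

**Remark 1.** The GIANT map $x\mapsto x-H_{app}(x)^{-1}\nabla f(x)$ has Jacobian $I-H_{app}^{-1}H_{tr}$ at $x^\star$. Its local rate is therefore at most $\gamma/\mu$ under Assumption 2, and at most $\rho$ under Assumption 3. Assumption 2 is implied by [15, Assumption 4], which uses the Frobenius norm and lets each agent evaluate its Hessian at a different point. The latter feature is very restrictive, as Section IV-C shows.

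A *protocol* proceeds in rounds. In each round, all agents simultaneously broadcast one message. A message may be any function of the sender's cost, the earlier messages and shared random bits. After the last round, agent 1 outputs a point $\hat x$. Taking the origin as the initial point, we say that the protocol has *accuracy* $\epsilon$ on an instance if
$$\mathbb E f(\hat x)-f(x^\star)\le\epsilon\,\Delta_0,\qquad \Delta_0:=D_f(x^\star,0)\le\tfrac L2\|x^\star\|^2.\tag{2}$$
In the upper bounds a message is one vector in $\mathbb R^n$. In the lower bounds it is an arbitrary string of $b$ bits. Remark 5 relates the two conventions, and Remark 6 treats communication over a graph.

## III. Algorithm description

The method has two parameters, $s\ge1$ and $\beta\ge0$, chosen so that
$$\nabla^2f(x)\preceq sH_i(x)+\beta I\quad\text{for all }i\text{ and }x.\tag{3}$$
It runs in epochs of $m=\lceil 8s+4\sqrt{\beta/\mu}\,\rceil$ iterations.

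An epoch starts from a point $x_0=x_{-1}$, which is the origin in the first epoch. A *leader* $i$ is drawn uniformly at random, independently of the past. For $k=0,\dots,m-1$, the leader forms
$$u_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}),\qquad s_k=\frac{m+1}{k+2}\,s,$$
$$\Phi_k(x)=s_kD_{f_i}(x,x_k)+\frac\beta2\|x-u_k\|^2,$$
and computes
$$\begin{cases}y_k=\arg\min_x\Phi_k(x),\\[2pt] x_{k+1}=\arg\min_x\big\{\langle\nabla f(y_k),x\rangle+\Phi_k(x)\big\}.\end{cases}\tag{4}$$
Both minimizations are local and strongly convex. An iteration takes two rounds, one to broadcast $y_k$ and one to collect the gradients at $y_k$.

The next epoch starts from $y_{\hat k}$, where $\hat k\in\{0,\dots,m-1\}$ is drawn with probability proportional to $\hat k+2$. The output is the point $x_m$ of the last epoch, which its leader broadcasts.

**Remark 2.** Without the Bregman term, (4) is Nesterov's method [1]. For $\beta=0$ it is the Bregman gradient method [8], [9], with a local cost as the reference function as in [2], [7]. In general, the Bregman term slows the momentum step in the directions where $f_i$ is strongly curved. This is a discrete form of Hessian-driven damping [17].

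## IV. Convergence Analysis

We first prove the upper bound under Assumption 2, then the matching lower bound. We then treat the other two forms of the Hessian approximation.

### A. A Global Rate Free of the Condition Number

We begin with three facts about the two means. The first is the classical variational formula for parallel sums [18].

**Lemma 1.** Let $H_1,\dots,H_N\succ0$ have arithmetic mean $H_{tr}$ and harmonic mean $H_{app}$.

(1-a) For every $\xi$,
$$\xi^TH_{app}\xi=\min\Big\{\frac1N\sum_i\xi_i^TH_i\xi_i:\ \frac1N\sum_i\xi_i=\xi\Big\}.$$

(1-b) For every symmetric matrix $M$,
$$H_{tr}-H_{app}\preceq\frac1N\sum_i(H_i-M)H_i^{-1}(H_i-M)=H_{tr}-2M+MH_{app}^{-1}M.$$

(1-c) For every $i$ and every $t>0$,
$$H_{app}\preceq\Big(1+\frac t2\Big)H_i+\frac N{2t}(H_{tr}-H_{app}).$$

*Proof.* The vectors $\xi_i=H_i^{-1}H_{app}\xi$ are feasible in (1-a), satisfy the Lagrange conditions and give the stated value.

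The equality in (1-b) follows by expansion. Its right side exceeds $H_{tr}-H_{app}$ by $(H_{app}-M)H_{app}^{-1}(H_{app}-M)\succeq0$.

For (1-c), apply (1-a) with $\xi_i=(1+t)\xi$ and $\xi_j=\xi$ for $j\ne i$. These vectors have mean $(1+t/N)\xi$, so
$$\Big(1+\frac{2t}N\Big)H_{app}\preceq H_{tr}+\frac{2t+t^2}NH_i.$$
Subtract $H_{app}$ and multiply by $N/(2t)$. ∎

**Lemma 2.** Suppose that Assumption 1 and (3) hold. Then an epoch started at $x_0$ satisfies
$$\mathbb E\big[f(x_m)-f(x^\star)+D_f(x^\star,y_{\hat k})\big]\le\Big(\frac{2s}{m+1}+\frac{4\beta}{\mu(m+1)^2}\Big)D_f(x^\star,x_0)\le\frac12D_f(x^\star,x_0).$$

*Proof.* See Appendix I. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1/2]$. Set
$$t=(N\gamma/\mu)^{1/3},\qquad s=1+t/2,\qquad \beta=\gamma+\mu t^2/2.$$
Then the method of Section III has accuracy $\epsilon$ after $2m\lceil\log_2(1/\epsilon)\rceil+1$ rounds, and
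$$m\le9+4\sqrt{\gamma/\mu}+7\,(N\gamma/\mu)^{1/3}.$$

*Proof.* Assumption 2 and (1-c) give $H_{tr}\preceq(1+t/2)H_i+(\gamma+\frac{N\gamma}{2t})I$. Since $N\gamma=\mu t^3$, this is (3). Apply Lemma 2 to $\lceil\log_2(1/\epsilon)\rceil$ successive epochs, conditioning each time on the past. The bound on $m$ follows from $\sqrt{\beta/\mu}\le\sqrt{\gamma/\mu}+t/\sqrt2$. ∎

**Remark 3.** Theorem 1 does not follow from the bounds in terms of $\delta$. For example, let $f$ have condition number $\kappa\ge4$, and let two agents hold $(1\pm\kappa^{-1/2})f$. Then $\gamma=\mu$, whereas $\sqrt{\delta/\mu}=\kappa^{1/4}$. Conversely, Lemma 2 with $s=1$ and $\beta=\delta$ recovers the rate of [5].

The cube root requires Lemma 2 to be accelerated in $\beta$ while paying for $s$ only additively. Rates of the form $1/m+1/m^2$ are known for operators given as a sum of two parts [19]. Inequality (3) provides no such decomposition of $f$.

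### B. A Matching Lower Bound

We reduce a search problem on trees to (1). Fix a depth $T\ge1$. Let $B$ be the power of two with $N<B\le2N$, let $\Sigma=\{0,\dots,B-1\}$, and let $\oplus$ denote bitwise exclusive or. The words over $\Sigma$ of length at most $T$ are the vertices of a $B$-ary tree, whose leaves are the words in $\Sigma^T$.

Draw a leaf $z=z_1\cdots z_T$ uniformly, and write $z^j$ for its prefix of length $j$. Given $z$, grow a binary subtree $\mathcal T_i$ from the root, independently for each $i\in\{1,\dots,N\}$. A vertex $u\in\mathcal T_i$ of length $j<T$ receives the two children
$$uc\quad\text{and}\quad u(c\oplus i),$$
where $c=z_{j+1}$ if $u=z^j$, and $c$ is a fresh uniform letter otherwise. The path to $z$ lies in all the trees, and every other vertex lies in at most one of them.

In the *common leaf problem*, agent $i$ receives $\mathcal T_i$, and agent 1 must output $z$.

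**Lemma 3.** Let $\ell=\lceil\log_2(64NbT^2)\rceil$. Every protocol with $b$-bit messages that solves the common leaf problem with probability at least $1/2$ uses more than $T/\ell-1$ rounds.

*Proof.* See Appendix II. The argument is round elimination [20], in the multiparty form of [21]. ∎

The main step is to encode the trees in convex costs whose two Hessian means almost coincide everywhere.

**Lemma 4.** There is an absolute constant $C$ such that, for all $N\ge2$ and $T\ge1$, one can assign to each tree $\mathcal T_i$ a cost $f_i$, depending only on $N$, $T$ and $\mathcal T_i$, with the following properties for every outcome of $(z,\mathcal T_1,\dots,\mathcal T_N)$.

(4-a) Assumption 1 holds with $\mu=1$ and $n,L\le(NT)^C$. The Hessians are Lipschitz continuous.

(4-b) At every point,
$$H_{tr}-H_{app}\preceq C\min\Big\{T^2,\ \frac{T^3\log 2N}N\Big\}I.$$

(4-c) If $CT\log2N\le N$, then at every point
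$$H_{tr}-H_{app}\preceq\frac{CT\log 2N}N\,H_{app}.$$

(4-d) There is a map, depending only on $N$ and $T$, that returns $z$ from every $x$ with $f(x)-f(x^\star)\le\Delta_0/12$.

*Proof.* See Appendix III. ∎

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds. Let $N\ge2$ and $\mu,\gamma>0$, and suppose that
$$T=\Big\lfloor c\max\Big\{\sqrt{\frac\gamma\mu},\ \Big(\frac{N\gamma}{\mu\log2N}\Big)^{1/3}\Big\}\Big\rfloor\ge1.$$
Then there is a finite family of instances satisfying Assumptions 1 and 2, with Lipschitz Hessians and $n,\kappa\le(NT)^C$, such that every protocol with $b$-bit messages and accuracy $1/24$ on the whole family uses
$$R>\frac{T}{\lceil\log_2(64NbT^2)\rceil}-1\tag{5}$$
rounds.

*Proof.* Multiply the costs of Lemma 4 by $\mu$. For small enough $c$, (4-b) gives Assumption 2. By Markov's inequality, a protocol of accuracy $1/24$ outputs a point with $f(\hat x)-f(x^\star)\le\Delta_0/12$ with probability at least $1/2$. Each agent can build its cost from its own tree, so by (4-d) the protocol solves the common leaf problem with that probability. Lemma 3 gives (5). ∎

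**Remark 4.** For $\gamma=\mu/2$, GIANT has local rate at most $1/2$ on every instance of the family. Yet every protocol with polynomial-length messages needs $\tilde\Omega(N^{1/3})$ rounds to reach constant accuracy. For $\gamma=\mu/\sqrt N$, the local rate tends to zero and $\tilde\Omega(N^{1/6})$ rounds are still needed. Hence Assumption 2 cannot give a global bound of the form $F(\gamma/\mu)\,\mathrm{polylog}(N,n,\kappa,1/\epsilon)$, for any function $F$. Momentum, line search and exact local solves do not change this.

**Remark 5 (Finite precision).** Fix the random choices in Section III and measure gradients in units of $\mu$. Each vector in (4) is then an $O(\kappa)$-Lipschitz function of earlier ones. Over $R$ rounds, magnitudes and rounding errors grow by at most a factor $(2\kappa)^{O(R)}$. It therefore suffices to send $O(R\log2\kappa)$ bits per coordinate, plus terms logarithmic in $\max_i\|\nabla f_i(0)\|$ and in the target error. Since (5) depends only on $\log b$, Theorems 1 and 2 match up to logarithmic factors in the same model.

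**Remark 6 (Graphs).** Suppose that agents communicate only along the edges of a connected graph. One step on the graph can be simulated by broadcasting $Nb$ bits per agent, so (5) holds on every graph with $b$ replaced by $Nb$.

In the other direction, the method of Section III only distributes and sums vectors. Along a spanning tree, each round takes $O(\mathrm{diam})$ steps with one vector per edge. If the graph has a symmetric doubly stochastic consensus matrix $W$ with $\sigma=\|W-\frac1N\mathbf 1\mathbf 1^T\|<1$, then $\mathrm{diam}=O(\log N/\sqrt{1-\sigma})$ by the Chebyshev argument of [22]. In particular, the cube-root law holds on expanders and on all graphs of polylogarithmic diameter.

### C. Relative Errors and Errors Away from Consensus

Assumption 3 is the affine-invariant form of the Hessian approximation. Under it, the dependence on $N$ is linear.

**Theorem 3.** Let Assumptions 1 and 3 hold. With $s=4+2N\rho$ and $\beta=0$, the method of Section III has accuracy $\epsilon\in(0,1/2]$ after $O((1+N\rho)\log(1/\epsilon))$ rounds. Conversely, Theorem 2 holds with Assumption 3 in place of Assumption 2 and with $T=\lfloor cN\rho/\log2N\rfloor$.

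*Proof.* Taking $t=N\rho$ in (1-c) gives $H_{app}\preceq(2+N\rho)H_i$. Since $H_{tr}\preceq2H_{app}$, inequality (3) holds and Lemma 2 applies. For the converse, use (4-c) in place of (4-b) in the proof of Theorem 2. ∎

Finally, for $\mathbf x=(x_1,\dots,x_N)$, let $H_{tr}(\mathbf x)$ and $H_{app}(\mathbf x)$ be the two means of the matrices $H_i(x_i)$.

**Theorem 4.** Let Assumption 1 hold, and suppose that $H_{tr}(\mathbf x)-H_{app}(\mathbf x)\preceq\gamma I$ for all $\mathbf x\in(\mathbb R^n)^N$. Then
$$\nabla^2f(x)+\gamma I\preceq18\big(\nabla^2f(y)+\gamma I\big)\quad\text{for all }x,y,\tag{6}$$
and accuracy $\epsilon\in(0,1/2]$ can be reached in $O(\sqrt{1+\gamma/\mu}\,\log(1/\epsilon))$ rounds.

*Proof.* See Appendix IV. ∎

**Remark 7.** Theorem 4 gives a global rate free of $\kappa$ under the hypothesis of [15], without requiring $\gamma<\mu$. It also shows how strong that hypothesis is. For logistic regression with regularization parameter $\mu$, the Hessian tends to $\mu I$ along a generic ray, so (6) forces $\gamma\ge(\|\nabla^2f(0)\|-18\mu)/17$. This is so even when all agents hold the same data, in which case Assumption 2 holds for every $\gamma>0$. For this reason we use Assumption 2 to measure heterogeneity.

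## V. Conclusions

This paper determined the global communication cost of distributed optimization when the harmonic mean of the local Hessians approximates their arithmetic mean. Up to logarithmic factors, it is $1+\sqrt{\gamma/\mu}+(N\gamma/\mu)^{1/3}$ for an additive error $\gamma$, and $1+N\rho$ for a relative error $\rho\le1$. The difference between the local and the global guarantees of GIANT-type methods therefore cannot be removed by any algorithm under these assumptions.

The lower bounds are proved at constant accuracy, for polynomially large dimension and condition number. We have not determined the exact logarithmic factors, the complexity for moderate $\kappa$, or the sharp dependence on the graph when its diameter is large.

## Appendix I: Proof of Lemma 2

Fix the leader $i$. Write $D_i=D_{f_i}$, $F_k=f(x_k)-f(x^\star)$ and $\alpha_k=2/(k+2)$. Define $v_0=x_0$ and $v_{k+1}=x_k+(x_{k+1}-x_k)/\alpha_k$. Then
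$$u_k=(1-\alpha_k)x_k+\alpha_kv_k,\qquad x_{k+1}-u_k=\alpha_k(v_{k+1}-v_k).$$
The optimality condition for $x_{k+1}$ is
$$\nabla f(y_k)+s_k\big(\nabla f_i(x_{k+1})-\nabla f_i(x_k)\big)+\beta\alpha_k(v_{k+1}-v_k)=0.\tag{7}$$
We take the inner product of each term with
$$q=(1-\alpha_k)(x_{k+1}-x_k)+\alpha_k(x_{k+1}-x^\star)=\alpha_k(v_{k+1}-x^\star).$$

**Gradient term.** For every $x$,
$$\langle\nabla f(y_k),x_{k+1}-x\rangle=f(x_{k+1})-f(x)+D_f(x,y_k)-D_f(x_{k+1},y_k).$$
Using this with $x=x_k$ and $x=x^\star$ gives
$$\langle\nabla f(y_k),q\rangle\ge F_{k+1}-(1-\alpha_k)F_k+\alpha_kD_f(x^\star,y_k)-D_f(x_{k+1},y_k).$$

**Damping term.** For every $x$,
$$\langle\nabla f_i(x_{k+1})-\nabla f_i(x_k),x_{k+1}-x\rangle=D_i(x_{k+1},x_k)+D_i(x,x_{k+1})-D_i(x,x_k).$$
With the same two choices of $x$, the second term of (7) contributes at least
$$s_kD_i(x_{k+1},x_k)+s_k\alpha_k\big[D_i(x^\star,x_{k+1})-D_i(x^\star,x_k)\big].$$

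**Momentum term.** The third term contributes exactly
$$\frac\beta2\|x_{k+1}-u_k\|^2+\frac{\beta\alpha_k^2}2\big[\|v_{k+1}-x^\star\|^2-\|v_k-x^\star\|^2\big].$$

The first summands of the last two displays add up to $\Phi_k(x_{k+1})$. Since $s_k\ge s$, inequality (3) shows that $\Phi_k-f$ is convex. As $y_k$ minimizes the nonnegative function $\Phi_k$,
$$D_f(x_{k+1},y_k)\le D_{\Phi_k}(x_{k+1},y_k)=\Phi_k(x_{k+1})-\Phi_k(y_k)\le\Phi_k(x_{k+1}).$$
We add the three contributions, divide by $\alpha_k^2$ and use $s_k/\alpha_k=s(m+1)/2$. With
$$V_k=\frac{s(m+1)}2D_i(x^\star,x_k)+\frac\beta2\|v_k-x^\star\|^2,$$
this gives
$$\frac{(k+2)^2}4F_{k+1}+\frac{k+2}2D_f(x^\star,y_k)+V_{k+1}\le\frac{k(k+2)}4F_k+V_k.$$

Now sum over $k=0,\dots,m-1$. The coefficient of $F_0$ vanishes, $k(k+2)\le(k+1)^2$, and $\sum_k(k+2)/2=m(m+3)/4\ge(m+1)^2/4$. Therefore
$$F_m+\mathbb E_{\hat k}D_f(x^\star,y_{\hat k})\le\frac{2s}{m+1}D_i(x^\star,x_0)+\frac{2\beta}{(m+1)^2}\|x_0-x^\star\|^2.$$
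The leader is independent of $x_0$, so $\mathbb E_iD_i(x^\star,x_0)=D_f(x^\star,x_0)$. Strong convexity gives $\|x_0-x^\star\|^2\le2D_f(x^\star,x_0)/\mu$. This proves the first inequality of the lemma. By the choice of $m$, each of its two coefficients is at most $1/4$. ∎

## Appendix II: Proof of Lemma 3

We show that an $R$-round protocol for depth $T'>\ell$ with success probability $p$ yields an $(R-1)$-round protocol for depth $T'-\ell$ with success probability at least $p-\sqrt{Nb2^{-\ell}}$. By fixing the random bits, we may assume that the given protocol is deterministic.

Write $z=z'z''$ with $z'$ of length $\ell$. Let $A_i$ be the part of $\mathcal T_i$ up to depth $\ell$, let $Y_i$ be its subtree rooted at $z'$, and let $\Pi_i$ be the first message of agent $i$. Put $Y=(Y_i)_i$ and $\Pi=(\Pi_i)_i$. The construction has three properties.

1. The pair $(z'',Y)$ is an instance of depth $T'-\ell$, independent of $(z',A_1,\dots,A_N)$.
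2. Given $(z,Y)$, the trees are independent, and the law of $\mathcal T_i$ depends only on $(z',Y_i)$.
3. All pairs consisting of a possible tree $\mathcal T_i$ and one of its leaves $z$ are equally likely. Hence, given $A_i$, the $2^\ell$ subtrees $Y_i^v$ rooted at the leaves $v$ of $A_i$ are independent, and $z'$ is uniform among these leaves and independent of $\mathcal T_i$.

**Step 1: The first round reveals little.** Let $\mathrm I$ denote mutual information in bits. Properties 1 and 3 give
$$\mathrm I(\Pi_i;Y_i\mid z')\le\mathrm I(\Pi_i;Y_i\mid z',A_i)=2^{-\ell}\sum_v\mathrm I(\Pi_i;Y_i^v\mid A_i)\le b2^{-\ell}.$$
The last inequality uses the independence of the $Y_i^v$ and the length of $\Pi_i$.

By property 2, the entropy of $\Pi$ given $(z,Y)$ is the sum of the entropies of $\Pi_i$ given $(z',Y_i)$. With property 1 and subadditivity of entropy, we get
$$\mathrm I(z',\Pi;\,z'',Y)=\mathrm I(\Pi;\,z'',Y\mid z')\le\sum_i\mathrm I(\Pi_i;Y_i\mid z')\le Nb2^{-\ell}.$$
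By Pinsker's inequality, the joint law of $(z',\Pi)$ and $(z'',Y)$ is within total variation distance $\sqrt{Nb2^{-\ell}}$ of the product of its marginals.

**Step 2: Removing the first round.** Given an instance $Y$ of depth $T'-\ell$, the agents sample $(z',\Pi)$ from its marginal law using shared randomness. Agent $i$ then privately samples $\mathcal T_i$ from its conditional law given $(z',Y_i,\Pi_i)$, choosing arbitrarily if this triple has probability zero. The agents run rounds $2,\dots,R$ of the given protocol, and agent 1 outputs the last $T'-\ell$ letters of its answer.

Each $\Pi_i$ is a function of $\mathcal T_i$ alone, so conditioning on $\Pi$ preserves the independence in property 2. Thus, if $(z',\Pi,z'',Y)$ had its true joint law, this procedure would reproduce the original execution exactly. By Step 1, it succeeds with probability at least $p-\sqrt{Nb2^{-\ell}}$.

**Step 3: Iteration.** Suppose that $(R+1)\ell\le T$. After $R$ eliminations we have a protocol without communication for a depth of at least $\ell$. By property 3, it succeeds with probability at most $2^{-\ell}$. The original success probability is therefore at most
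$$2^{-\ell}+R\sqrt{Nb2^{-\ell}}\le\frac1{64}+\frac18<\frac12.\qquad∎$$

## Appendix III: Proof of Lemma 4

We first describe the idea. A point $x$ encodes a probability distribution on the leaves. Agent $i$ penalizes the probability that exits $\mathcal T_i$ at each vertex, using a hinge with slope of order $T$ that bends over a width of order $1/T$. The local Hessians then differ by terms of order $T^2$.

All agents also share an entropy term, whose inverse curvature in the direction of an event is about the probability of that event. At a level where the hinges of several agents bend, the wrong branches of all agents together have probability $O(1/T)$. The sum over agents in (1-b) is then of order $(T^2)^2/T=T^3$, up to a logarithm, however large $N$ is.

We use the constants
$$\Lambda=\log B,\qquad\theta=\frac1{100T},\qquad K=200T,\qquad\lambda=\frac{3K}{2\theta},$$
$$\tau=\frac\theta{10N},\qquad\nu=\frac\tau{10T},\qquad\eta_0=\frac{\nu^2}{2\Lambda(K+2)}.$$
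Note that $1\le\Lambda\le\log2N$.

**Step 1: The entropy term.** Let $n=\lceil9T\Lambda/\nu^2\rceil$. Fix unit vectors $e_v\in\mathbb R^n$, one for each vertex of the $B$-ary tree, such that $|\langle e_u,e_v\rangle|\le\nu$ for $u\ne v$. They exist because there are at most $2B^T$ vertices, and a pair of normalized random sign vectors violates the bound with probability at most $2e^{-n\nu^2/2}$.

For a leaf $w$, let $a_w$ be the sum of $e_v$ over the $T+1$ prefixes $v$ of $w$. Then $\|a_w\|^2\le3T$. Define
$$\Psi(p)=\log\Big(B^{-T}\sum_we^{\langle a_w,p\rangle}\Big)+\frac{\eta_0}2\|p\|^2,\qquad h=\frac1\Lambda\Psi^*,$$
where $\Psi^*$ is the convex conjugate. This is a smoothed form of the usual duality between log-partition functions and entropy [23].

Since $\eta_0I\preceq\nabla^2\Psi\preceq4TI$, the function $h$ is smooth on $\mathbb R^n$, and
$$\frac1{4T\Lambda}I\preceq\nabla^2h\preceq\frac1{\eta_0}I.$$
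For a point $x$, let $p=\nabla\Psi^*(x)$, and let $\pi_x$ be the distribution on leaves with $\pi_x(w)\propto e^{\langle a_w,p\rangle}$. Conjugacy gives
$$x=\mathbb E_{\pi_x}a_w+\eta_0p,\qquad\nabla^2h(x)^{-1}=\Lambda\big(\mathrm{Cov}_{\pi_x}(a_w)+\eta_0I\big),\tag{8}$$
$$\Lambda h(x)=\mathrm{KL}(\pi_x\,\|\,\mathrm{uniform})+\frac{\eta_0}2\|p\|^2.\tag{9}$$
The function $h$ attains its minimum value $0$ at $x^0=B^{-T}\sum_wa_w$. We treat $x^0$ as the initial point and translate it to the origin at the end.

Since $\Psi(p)\ge\langle a_w,p\rangle-T\Lambda$, we have $h(a_w)\le T$ for every leaf $w$. On the compact set $\Omega=\{h\le K+2\}$, equation (9) gives $\|\eta_0p\|\le\nu$.

**Step 2: Test vectors.** A *test vector with top $u$* is a vector $d=e_u-\sum_{v\in J}e_v$, where $J$ is a set of at most two children of $u$. Its *event* $E(d)$ is the set of leaves that have $u$ as a prefix but have no prefix in $J$. We have $\|d\|\le3$ and
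$$|\langle d,a_w\rangle-1_{E(d)}(w)|\le3(T+1)\nu\le6T\nu.$$
With (8), this gives
$$|\langle d,x\rangle-\pi_x(E(d))|\le\tau\qquad\text{for }x\in\Omega.\tag{10}$$

Call a family $d_1,\dots,d_r$ of test vectors *admissible* if $r\le200NT$, the tops are distinct, and the events are pairwise disjoint. For an admissible family, all $\xi\in\mathbb R^n$, all real $c_k$ and all $x\in\Omega$, we claim that
$$\sum_k\langle d_k,\xi\rangle^2\le12\|\xi\|^2,\tag{11}$$
$$\Big\|\sum_kc_kd_k\Big\|^2_{\nabla^2h(x)^{-1}}\le2\Lambda\sum_kc_k^2\big(\pi_x(E(d_k))+\tau\big).\tag{12}$$

For (11), each $d_k$ involves at most three vertices, and each vertex occurs at most twice in the family. The Gram matrix of the vectors $e_v$ involved has norm at most $1+3r\nu\le2$. The product of these three factors is $12$.

For (12), use (8) and the disjointness of the events. The left side divided by $\Lambda$ is at most
$$\mathbb E_{\pi_x}\Big\langle\sum_kc_kd_k,a_w\Big\rangle^2+\eta_0\Big\|\sum_kc_kd_k\Big\|^2\le2\sum_kc_k^2\,\pi_x(E(d_k))+(2r\tau^2+9r\eta_0)\sum_kc_k^2.$$
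Since $9\eta_0\le\tau^2$ and $r\tau\le1/5$, (12) follows.

**Step 3: The costs.** Let $\varphi(t)=\max\{0,\,1-|t/\theta-2|\}$. This function takes values in $[0,1]$, is $1/\theta$-Lipschitz, and vanishes outside $(\theta,3\theta)$. Let $\psi$ be the function that vanishes on $(-\infty,\theta]$ and has $\psi''=\lambda\varphi^2$. Then $0\le\psi'\le K$, and $\psi(t)=K(t-2\theta)$ for $t\ge3\theta$. By convexity,
$$\psi(t)\ge\max\{0,\,K(t-2\theta)\}\qquad\text{for all }t.\tag{13}$$

For a non-leaf vertex $u\in\mathcal T_i$, let $d_{i,u}$ be the test vector formed by $u$ and its two children in $\mathcal T_i$. Put
$$g_i(x)=\sum_{u}\psi(\langle d_{i,u},x\rangle).$$
The event $E(d_{i,u})$ consists of the leaves whose path exits $\mathcal T_i$ at $u$. For fixed $i$, these events are disjoint.

Call $d_{i,u}$ *active* at $x$ if $\langle d_{i,u},x\rangle>\theta$. For $x\in\Omega$, (10) shows that the event of an active vector has probability at least $\theta/2$. Each agent therefore has at most $200T$ active vectors, and they form an admissible family.

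Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a constant $A>0$ chosen in Step 4, let
$$\zeta(t)=t+A\int_{-\infty}^t\chi(r-K)\,dr,\qquad\omega(t)=1-\chi(t-K-1).$$
The cost of agent $i$ is
$$f_i(x)=\frac12\|x-x^0\|^2+\zeta(h(x))+\omega(h(x))\,g_i(x).\tag{14}$$
We write $H_i=G+Q_i$, where $G=I+\nabla^2(\zeta\circ h)$ is common to all agents and $Q_i=\nabla^2((\omega\circ h)g_i)$. Since $\zeta$ is convex and $\zeta'\ge1$,
$$G\succeq I+\zeta'(h)\nabla^2h\succeq I+\nabla^2h.\tag{15}$$

**Step 4: Regularity, and the region $h\ge K+1$.** The matrix $Q_i$ vanishes outside $\Omega$. On $\Omega$, at most $200T$ terms of $g_i$ are nonzero, and their arguments are at most $2$. Also $\|\nabla h\|\le\nu/\eta_0$ and $\|\nabla^2h\|\le1/\eta_0$ there. Hence $\|Q_i\|\le P$ everywhere, for some $P=(NT)^{O(1)}$ that depends neither on $A$ nor on the trees. We set
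$$A=4T\Lambda(P+NP^2).$$

Where $h\ge K+1$, we have $\zeta'(h)=1+A$, so (15) gives $H_i\succeq(1+NP^2)I$. Applying (1-b) with $M=G$ yields
$$H_{tr}-H_{app}\preceq\frac1NI\preceq\frac1NH_{app}.$$
This proves (4-b) and (4-c) in this region.

Where $h\le K+1$, we have $Q_i=\nabla^2g_i\succeq0$. Thus $H_i\succeq I$ everywhere. Since $\zeta''(h)$ vanishes outside $\Omega$, the bounds above also give $H_i\preceq(NT)^{O(1)}I$ everywhere.

The third derivatives of $\Psi$ are bounded and $\nabla^2\Psi\succeq\eta_0I$, so the third derivatives of $h$ are bounded. Moreover $\psi''$ is Lipschitz, and outside the compact set $\Omega$ each $f_i$ is a quadratic plus $(1+A)h$. The Hessians $H_i$ are therefore Lipschitz. This proves (4-a).

**Step 5: The region $h\le K+1$.** Fix such a point $x$, and write $\pi=\pi_x$. For $0\le j<T$, let $v_{ij}=z^j(z_{j+1}\oplus i)$ be the wrong child of $z^j$ in $\mathcal T_i$. Put
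$$d_j=e_{z^j}-e_{z^{j+1}},\qquad e_{ij}=e_{v_{ij}},\qquad E_j=E(d_j),\qquad F_{ij}=E(e_{ij}).$$
The sets $E_j$ partition $\Sigma^T\setminus\{z\}$, and $F_{1j},\dots,F_{Nj}$ are disjoint subsets of $E_j$. Moreover, $d_{i,z^j}=d_j-e_{ij}$, and its event is $E_j\setminus F_{ij}$.

*The reference matrix.* We use matrices whose columns are indexed by the non-leaf vertices of the $B$-ary tree. Let $U_i$ have the column $\varphi(\langle d_{i,u},x\rangle)d_{i,u}$ at each non-leaf $u\in\mathcal T_i$. Let $U$ have the column $\varphi(\langle d_j,x\rangle)d_j$ at each $z^j$. All other columns are zero. Then $H_i=G+\lambda U_iU_i^T$. Define
$$M=G+\lambda UU^T,\qquad Z_i=U_i-U,\qquad S=\sum_i(H_i-M)H_i^{-1}(H_i-M).$$
We have $H_i-M=\lambda(U_iZ_i^T+Z_iU^T)$. Also $\lambda U_i^TH_i^{-1}U_i\preceq I$ and $H_i^{-1}\preceq G^{-1}$. Hence, for every $\xi$,
$$\xi^TS\xi\le2\lambda\sum_i\|Z_i^T\xi\|^2+2\lambda^2\sum_i\|Z_iU^T\xi\|_{G^{-1}}^2.\tag{16}$$

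*The columns of $Z_i$.* Call level $j$ *light* if $\pi(E_j)\le7\theta$, and *heavy* otherwise. By (10), a test vector $d$ with $\varphi(\langle d,x\rangle)\ne0$ has $\pi(E(d))\le3.1\theta$.

At a heavy level, the column of $U$ is therefore zero. In addition, at most one $U_i$ has a nonzero column at $z^j$. Indeed, for $i\ne i'$ the events $E_j\setminus F_{ij}$ and $E_j\setminus F_{i'j}$ cover $E_j$, so two nonzero columns would give $\pi(E_j)\le6.2\theta$.

At a light level, the column of $Z_i$ at $z^j$ is $t_{ij}d_j-\varphi_{ij}e_{ij}$, where
$$\varphi_{ij}=\varphi(\langle d_j-e_{ij},x\rangle),\qquad t_{ij}=\varphi_{ij}-\varphi(\langle d_j,x\rangle).$$
The Lipschitz bound on $\varphi$ and (10) give $|t_{ij}|\le\min\{1,(\pi(F_{ij})+\tau)/\theta\}$. Consequently, at every light level,
$$\sum_i\big(\pi(F_{ij})+\tau\big)\le8\theta,\qquad\sum_it_{ij}^2\le8.\tag{17}$$
These sums run over all the agents, but their bounds do not grow with $N$.

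*The first sum in (16).* Consider four families of test vectors:

- $\mathcal F_1$ consists of the $d_j$ with $j$ light.
- $\mathcal F_2$ consists of the $e_{ij}$ with $j$ light and $1\le i\le N$.
- $\mathcal F_3$ consists of the $d_{i,z^j}$ with $j$ heavy and a nonzero column in $U_i$.
- $\mathcal F_4$ consists of the $d_{i,u}$ with $u$ off the path to $z$ and a nonzero column in $U_i$.

Each family is admissible. This is immediate for $\mathcal F_1$ and $\mathcal F_2$. The family $\mathcal F_3$ has at most one member at each level $j$, with event inside $E_j$. In $\mathcal F_4$, each agent contributes at most $200T$ vectors. Those of agent $i$ have their tops and events in the subtrees rooted at the vertices $v_{ij}$, and these subtrees are disjoint from those of the other agents.

Every event in these families has probability at most $7\theta$. Let $X$ be the matrix whose columns are the members of one family $\mathcal F$. By (12) and (15), $\|G^{-1/2}X\|^2\le16\Lambda\theta$. Transposing this bound and using (11), we obtain
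$$\sum_{d\in\mathcal F}\langle d,\xi\rangle^2\le\mathcal B(\xi):=\min\big\{12\|\xi\|^2,\ 16\Lambda\theta\,\xi^TG\xi\big\}.$$
The description of the columns and (17) now give
$$\sum_i\|Z_i^T\xi\|^2\le16\sum_{d\in\mathcal F_1}\langle d,\xi\rangle^2+2\sum_{d\in\mathcal F_2}\langle d,\xi\rangle^2+\sum_{d\in\mathcal F_3\cup\mathcal F_4}\langle d,\xi\rangle^2\le20\,\mathcal B(\xi).\tag{18}$$

*The second sum in (16).* The vector $U^T\xi$ is supported on the light levels. Call its entries $c_j$. Then
$$Z_iU^T\xi=\sum_jc_jt_{ij}d_j-\sum_jc_j\varphi_{ij}e_{ij}.$$
We apply (12) to each of these two sums, and then use (17):
$$\sum_i\|Z_iU^T\xi\|_{G^{-1}}^2\le4\Lambda\sum_jc_j^2\Big(8\theta\sum_it_{ij}^2+\sum_i\big(\pi(F_{ij})+\tau\big)\Big)\le288\Lambda\theta\,\|U^T\xi\|^2.\tag{19}$$

*The additive bound.* Combining (16), (18) and (19),
$$\xi^TS\xi\le40\lambda\,\mathcal B(\xi)+576\Lambda\theta\lambda^2\|U^T\xi\|^2.\tag{20}$$
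By (11), $\|U^T\xi\|^2\le12\|\xi\|^2$. Since $\lambda=O(T^2)$ and $\theta\lambda=300T$, we get $S\preceq O(\Lambda T^3)I$. Then (1-b) gives
$$H_{tr}-H_{app}\preceq S/N\preceq O(\Lambda T^3/N)\,I.$$
Also $H_{app}\succeq G$. Applying (11) to the active vectors of each agent gives
$$H_{tr}-H_{app}\preceq\frac\lambda N\sum_iU_iU_i^T\preceq12\lambda I.$$
These two bounds prove (4-b).

*The relative bound.* The second term in the definition of $\mathcal B$ turns (20) into $S/N\preceq\varepsilon M$, with $\varepsilon=640\Lambda\theta\lambda/N=O(\Lambda T/N)$. For large $C$, the hypothesis of (4-c) gives $\varepsilon\le1$. The equality in (1-b) then implies $MH_{app}^{-1}M\preceq3M$, that is, $M\preceq3H_{app}$. Hence $H_{tr}-H_{app}\preceq3\varepsilon H_{app}$, which proves (4-c).

**Step 6: Recovering the leaf.** The leaf $z$ belongs to no event $E(d_{i,u})$, so $g_i(a_z)=0$ for all $i$. Also $h(a_z)\le T$ and $\|a_z-x^0\|^2\le12T$. Therefore $f(x^\star)\le f(a_z)\le7T$.

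Suppose that $f(x)-f(x^\star)\le20T$. All terms in (14) are nonnegative and $\zeta(h)\ge h$, so $h(x)\le27T\le K$. Thus $x\in\Omega$ and $\omega(h(x))=1$. Since $N\ge2$ and the $F_{ij}$ are disjoint,
$$\frac1N\sum_i\pi_x(E_j\setminus F_{ij})\ge\frac12\pi_x(E_j).$$
We keep only the terms of $g_i$ on the path to $z$, and use (10) and (13):
$$27T\ge f(x)\ge K\sum_{j=0}^{T-1}\Big(\frac{\pi_x(E_j)}2-3\theta\Big)=200T\Big(\frac{1-\pi_x(z)}2-0.03\Big).$$
It follows that $\pi_x(z)\ge0.67$. So $z$ is the most likely leaf under $\pi_x$, and the map $x\mapsto\pi_x$ does not depend on the trees.

It remains to show that $\Delta_0/12\le20T$. Both $x^0$ and $x^\star$ lie in $\Omega$, and $\nabla f_i(x^0)=\nabla g_i(x^0)$. Using $0\le\psi'\le K$ and (10), with the inner sum over the vectors active at $x^0$, we get
$$\Delta_0\le\langle\nabla f(x^0),x^0-x^\star\rangle\le\frac KN\sum_i\sum_u\big(\pi_{x^0}(E(d_{i,u}))+2\tau\big)\le K(1+400T\tau)\le240T.$$
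This proves (4-d). ∎

## Appendix IV: Proof of Theorem 4

Let $A_i=H_i+\gamma I$, and let $A_{tr}$ and $A_{app}$ be the two means of these matrices. By (1-a) and Jensen's inequality, $A_{app}\succeq H_{app}+\gamma I$. Hence, at every $\mathbf x$,
$$A_{tr}\preceq H_{app}+2\gamma I\preceq2A_{app}.$$

Split the agents into two sets $J$ and $J'$, each of size at least $N/3$. Place the agents of $J$ at $x$ and those of $J'$ at $y$. In (1-a), take $\xi_i=0$ on $J$ and $\xi_i=N\xi/|J'|$ on $J'$. This gives
$$\frac1N\sum_{i\in J}A_i(x)\preceq A_{tr}(\mathbf x)\preceq2A_{app}(\mathbf x)\preceq\frac{18}N\sum_{i\in J'}A_i(y).$$
Exchanging $J$ and $J'$ and adding the two inequalities proves (6).

Now let $P=A_{app}(0)$, so that $P\preceq\nabla^2f(0)+\gamma I\preceq2P$. By (6) and $\nabla^2f\succeq\mu I$,
$$\mu_PP\preceq\nabla^2f(x)\preceq36P\quad\text{for all }x,\qquad\text{where }\mu_P=\frac{\mu}{18(\mu+\gamma)}.$$
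The preconditioned gradient
$$P^{-1}\nabla f(x)=\frac1N\sum_iA_i(0)^{-1}\nabla f(x)$$
is a GIANT direction with frozen, regularized Hessians. It can be computed in two rounds. Nesterov's method [1] in the norm $\|\cdot\|_P$ satisfies
$$f(x_k)-f(x^\star)=O\big(\|x_0-x^\star\|_P^2/k^2\big).$$
Both $D_f(x^\star,x_0)$ and $f(x_0)-f(x^\star)$ are at least $\frac{\mu_P}2\|x_0-x^\star\|_P^2$. So $O(\mu_P^{-1/2})$ iterations bring the optimality gap below $\Delta_0/2$, and each restart of the same length halves it. ∎
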